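\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A threshold for inverse heat source problems]{A sharp dimension-independent threshold for inverse heat source problems with time-dependent conductivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recovery of a time-independent source $p\in L^2$ from the final state of $\partial_tu-\nabla\cdot(a\nabla u)=f+p$ is studied. The symmetric conductivity is only assumed to be measurable, with $a_0(x)\le a(t,x)\le\kappa a_0(x)$ for a bounded, uniformly elliptic $a_0$. We find an explicit constant $\kappa_*$, numerically about $14.98$, such that the source is unique whenever $\kappa\le\kappa_*$, for every dimension, bounded domain and final time. No larger constant works in all dimensions: for each $\kappa>\kappa_*$, uniqueness fails for some smooth anisotropic conductivity on a cube of sufficiently high dimension. For $\kappa=25$ it fails in every dimension $d\ge2$. For $\kappa<\kappa_*$ we prove H\"older stability under an a priori bound on the source. If, in addition, the data have some regularity at the final time, a solution exists and is the limit of a sequence of autonomous problems, with a contraction factor independent of the dimension, the spatial mesh and the final time. The positive results also hold for monotone nonlinear diffusion with the same bound on the contrast.
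\end{abstract}

\maketitle

\section{Introduction}

Sources of heat or of a pollutant can seldom be measured directly, and must be inferred from the state that they produce. A basic version of this task is to find a stationary source from one observation of the state at a later time. Read as a control problem, it asks for a stationary heating that produces a prescribed temperature. The general theory is presented in \cite{POV,IsakovBook}.

In this article we look for the pair $\{p,u\}$ in
\begin{equation}\label{pde}
\left\{
\begin{array}{l}
\partial_tu-\nabla\cdot\left(a(t,x)\nabla u\right)=f(t,x)+p(x)\quad\text{in }(0,T)\times K,\\[1mm]
u=0\quad\text{on }(0,T)\times\partial K,\\[1mm]
u(0,x)=0,\quad u(T,x)=\varphi(x)\quad\text{in }K,
\end{array}\right.
\end{equation}
where $K\subset\R^d$ is bounded and open. The matrix $a$ is real, symmetric and measurable, and
\begin{equation}\label{contrast}
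a_0(x)\le a(t,x)\le\kappa\,a_0(x)
\end{equation}
in the sense of quadratic forms, for some bounded, measurable, symmetric and uniformly elliptic $a_0$. We call $\kappa$ the temporal contrast. It puts no restriction on the variation of $a$ in space.

For $\kappa=1$ the equation is autonomous, and unique solvability is classical \cite{Eidelman,POV}. Arjmand and Ashyraliyev \cite{AA} solve this case by Arnoldi approximations, with the aim of removing restrictions on the dimension and on the structure of the operator. One structural restriction remains, since their method needs a linear operator that does not depend on time. This excludes materials whose conductivity changes with time or with the temperature, and for such materials even uniqueness is in question. Isakov \cite{Isakov91} proved uniqueness for final data problems by the maximum principle, under sign and monotonicity conditions. Testing \eqref{pde} with $\partial_tu$ gives uniqueness when $a$ is smooth and nonincreasing in $t$. For a leading coefficient depending on $t$ and $x$, Kamynin \cite{Kamynin} proved Fredholm solvability and gave sufficient conditions for local solvability; see also Slodi\v{c}ka \cite{Slodicka} on the non-autonomous problem. For sources of the more general form $h(t,x)p(x)$, generic well-posedness is proved in \cite{CY}, and examples of non-uniqueness can be found in \cite{Isakov91,Kostin,SJ}.

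We work with the abstract problem
\begin{equation}\label{abs}
\dot u(t)+\cA(t,u(t))=f(t)+p,\qquad u(0)=0,\quad u(T)=\varphi,
\end{equation}
where $\cA$ may be nonlinear. If $\cA(t,u)=Au$, then, as in \cite{AA}, the function $v=u-A^{-1}p$ solves the non-local problem
\begin{equation}\label{nonlocal}
\dot v+Av=f,\qquad v(0)=v(T)-\varphi,
\end{equation}
from which $p$ has disappeared. There is no such elimination for general $\cA$.

Our aim is to determine how far the autonomous theory reaches. The answer is a universal constant $\kappa_*$, defined by an explicit series in Section~\ref{sec:ineq}. We prove that $14.3<\kappa_*<16.4$, and numerical summation gives $\kappa_*\approx14.98$. For \eqref{pde}--\eqref{contrast} the results are as follows.
\begin{itemize}
\item[1)] If $\kappa\le\kappa_*$, there is at most one source $p\in L^2(K)$, whatever $d$, $K$ and $T$ are (Theorem~\ref{thm:unique}). If $\kappa<\kappa_*$, it is H\"older stable in $H^{-1}(K)$ under an a priori $L^2$ bound (Theorem~\ref{thm:stable}).
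\item[2)] If $\kappa<\kappa_*$ and the data satisfy a regularity condition at $t=T$, a solution exists, with a source that may be a distribution. It is obtained from problems of the form \eqref{nonlocal} by an iteration whose contraction factor is explicit (Theorem~\ref{thm:iter}).
\item[3)] If $\kappa>\kappa_*$ and $d$ is large, or if $\kappa=25$ and $d\ge2$, there is a smooth matrix $a$ on the unit cube for which some smooth source $p\ne0$ leaves no trace at time $T$ (Theorem~\ref{thm:counter}).
\end{itemize}
Statements 1) and 2) also cover nonlinear equations, without smallness of the data. An example is a conductivity $k(u)$ with $\sup k/\inf k\le14$.

The proofs start from the observation that a function with $u(0)=u(T)=0$ extends periodically to all earlier times. This leads to a one-dimensional inequality with the weight $(T-t)^{-1-\theta}$, in which $p$ is a free constant. We compute its best constant, and show that every larger contrast admits a counterexample. Comparison with a fixed linear operator goes back to Zarantonello \cite{Zar} and Campanato \cite{Campanato}. Contractions in weighted norms are used for other inverse problems in \cite{NK}. Counterexamples that couple modes with different decay rates are familiar from the theory of backward uniqueness \cite{Miller}.

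The article is organized as follows. Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:ineq} proves the weighted inequality. Sections~\ref{sec:unique}, \ref{sec:iter} and \ref{sec:counter} prove 1), 2) and 3). Section~\ref{sec:num} lists numerical values of the constants.

\section{Preliminaries}\label{sec:prelim}

We collect the notation and three elementary properties.

\begin{itemize}
\item $H$ is a real Hilbert space, possibly finite dimensional. The operator $A$ is self-adjoint with compact inverse and eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. We write $v_j$ for the coefficients of $v$ in an orthonormal eigenbasis, and $H_\sigma$ for the space with norm $\|v\|_\sigma^2=\sum_j\lambda_j^\sigma v_j^2$.
\item The map $\cA(t,\cdot):H_1\to H_{-1}$ is measurable in $t$, satisfies $\cA(t,0)=0$, and for some $0\le\delta<1$
\begin{equation}\label{near}
\|\cA(t,v)-\cA(t,w)-A(v-w)\|_{-1}\le\delta\|v-w\|_1 .
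\end{equation}
\item We assume $f\in L^2(0,T;H_{-1})$. A solution of \eqref{abs} is a pair with $p\in H_{-1}$ and
\[
u\in\cW:=L^2(0,T;H_1)\cap H^1(0,T;H_{-1})\subset C([0,T];H).
\]
\item For $v$ defined on $(0,T)$, we put $\tilde v(s)=v(T-s)$ and extend $\tilde v$ to $s>0$ with period $T$.
\item For scalar $g$ and vector valued $G$ on $(0,\infty)$,
\[
|g|_\theta^2=\int_0^\infty g(s)^2\frac{ds}{s^{1+\theta}},\qquad
|G|_{\theta,\sigma}^2=\int_0^\infty\|G(s)\|_\sigma^2\frac{ds}{s^{1+\theta}} .
\]
\item If $\int_0^\infty\|G\|_{-1}^2(1+s)^{-3}ds<\infty$, we define, coefficient by coefficient,
\[
\cP G=-A\int_0^\infty e^{-rA}G(r)\,dr,\qquad
\cS G(s)=\int_s^\infty e^{(s-r)A}G(r)\,dr+A^{-1}\cP G .
\]
For $H=\R$ and $A=1$ these operators are denoted by $P$ and $S$.
\end{itemize}

\begin{itemize}
\item[P1.] Condition \eqref{near} holds with $\delta=\frac{\kappa-1}{\kappa+1}$ in the following cases, with Dirichlet conditions in the first three:
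\begin{itemize}
\item[(a)] problem \eqref{pde}--\eqref{contrast}, with $H=L^2(K)$;
\item[(b)] $\cA(t,u)=-\nabla\cdot\nabla_\zeta W(t,x,\nabla u)$ with $H=L^2(K)$, where $W$ is measurable, $C^2$ in $\zeta$, $\nabla_\zeta W(t,x,0)=0$ and $a_0\le D^2_\zeta W\le\kappa a_0$;
\item[(c)] $\cA(t,u)=-\Delta\Psi(u)$ with $H=H^{-1}(K)$, where $\Psi(u)=\int_0^uk$ and $0<k_0\le k\le\kappa k_0$, which describes a conductivity $k(u)$;
\item[(d)] measurable symmetric matrices with $0<A_{0,h}\le A_h(t)\le\kappa A_{0,h}$, such as conforming Galerkin discretizations of (a).
\end{itemize}
\item[P2.] The pair $w=\cS G$, $p=\cP G$ satisfies $Aw-w'=p+G$ and $w(0)=0$. Any solution of these equations with constant $p$ and bounded coefficients $w_j$ is given by these formulas.
\item[P3.] Let $g\in L^2(0,T;H_{-1})$. If $v\in\cW$ and $p\in H_{-1}$ satisfy
\begin{equation}\label{lin}
\dot v+Av=p+g,\qquad v(0)=v(T)=0,
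\end{equation}
then $\tilde v=\cS\tilde g$ and $p=\cP\tilde g$. Conversely, these formulas define a solution if they give $v\in L^2(0,T;H_1)$ and $p\in H_{-1}$.
\end{itemize}

\noindent{\bf Proof of P1.} In (a), let $\bar a=\frac{\kappa+1}2a_0$ and $A=-\nabla\cdot(\bar a\nabla)$. The matrix $\bar a^{-1/2}(a-\bar a)\bar a^{-1/2}$ has norm at most $\delta$, which gives \eqref{near}. Case (d) is the same. Case (b) follows by averaging $D_\zeta^2W$ over the segment from $\nabla w$ to $\nabla v$. In (c), let $c=\frac{\kappa+1}2k_0$ and $A=-c\Delta$. Then $\|v\|_1=c^{1/2}\|v\|_{L^2}$ and $\|\Delta z\|_{-1}=c^{-1/2}\|z\|_{L^2}$, while $|\Psi(v)-\Psi(w)-c(v-w)|\le\delta c|v-w|$.

\smallskip
\noindent{\bf Proof of P2 and P3.} P2 is variation of constants, the homogeneous solutions $e^{\lambda_js}$ being excluded by their growth. In P3, the conditions $v(0)=v(T)=0$ make $\tilde v_j$ locally absolutely continuous and bounded, so P2 applies. Conversely, $\cS\tilde g$ is $T$-periodic and vanishes at $0$, hence also at $T$.

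\section{A sharp weighted inequality}\label{sec:ineq}

For $0<\theta<2$ define $\ell_n$ and $h_n$ by
\[
\sum_{n\ge0}\ell_nz^n=\frac1{(1-z)^\theta(1+z)},\qquad\sum_{n\ge0}h_nz^n=\frac1{(1-z)^{1+\theta}} .
\]
Let $\nu_\theta$ be the largest $\nu\in(0,1]$ such that
\begin{equation}\label{secular}
\nu\sum_{n\ge1}\frac{\ell_n^2}{h_n(n-\nu)}\le1,
\end{equation}
where terms with $\ell_n=0$ are omitted. Convergence for $\nu<1$ is shown below. Put
\[
\mu_\theta=1+\frac{2\nu_\theta}{1+\theta},\qquad\delta_\theta=\sqrt{1-\mu_\theta^{-2}},\qquad
\kappa_\theta=\frac{1+\delta_\theta}{1-\delta_\theta},
\]
and
\begin{equation}\label{kstar}
\kappa_*=\sup_{0<\theta<2}\kappa_\theta,\qquad\delta_*=\sup_{0<\theta<2}\delta_\theta .
\end{equation}
Let $\bar\delta_\theta\ge\delta_\theta$ be the number obtained with $1$ in place of $\nu_\theta$. Since $\ell_1=\theta-1$, we have $\bar\delta_\theta>\delta_\theta$ for $\theta\ne1$.

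\begin{lem}\label{lem:scalar}
Let $0<\theta<2$. Then $\delta_\theta$ is the largest constant such that
\[
\delta_\theta|Sg|_\theta\le|g|_\theta\qquad\text{whenever }|g|_\theta<\infty .
\]
The inequality is strict if $g$ is periodic and nonzero. If $Pg=0$, it holds with $\bar\delta_\theta$ in place of $\delta_\theta$.
\end{lem}

\begin{proof}
For $\chi\in C_c^\infty(0,\infty)$, Fubini's theorem gives $\int\chi\,Sg=\int mg$, where
\[
m(r)=\int_0^re^{s-r}\chi(s)\,ds-e^{-r}\int_0^\infty\chi(s)\,ds .
\]
This is the solution of $m'+m=\chi$ with $\int_0^\infty m=0$. Fix $0<\delta<1$ and put $k=\sqrt{1-\delta^2}$. By duality, $\delta|Sg|_\theta\le|g|_\theta$ holds for all $g$ if and only if
\begin{align*}
Q(m)&:=\int_0^\infty s^{1+\theta}\big((m'+m)^2-\delta^2m^2\big)ds\\
&=\int_0^\infty s^{1+\theta}(m'^2+k^2m^2)\,ds-(1+\theta)\int_0^\infty s^\theta m^2\,ds
\end{align*}
is nonnegative for all these $m$.

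Let $X$ be the completion of $C_c^\infty(0,\infty)$ for $\|m\|_X^2=\int s^{1+\theta}(m'^2+k^2m^2)$. It contains the smooth functions on $[0,\infty)$ that decay exponentially with their derivative, since a cutoff on $(0,\eps)$ costs $O(\eps^\theta)$ in the squared norm. Hardy's inequality $\int s^{\theta-1}m^2\le4\theta^{-2}\int s^{1+\theta}m'^2$ and $0<\theta<2$ show that $X$ embeds in $L^1(0,\infty)$ and in $L^2(s^\theta ds)$. Our functions $m$ lie in the closed hyperplane $X_0=\{m\in X:\int m=0\}$. They include all test functions of mean zero, so they are dense in $X_0$. It remains to decide when $Q\ge0$ on $X_0$.

Let $e_n(s)=L_n^{(\theta)}(2ks)e^{-ks}$, where $L_n^{(\theta)}$ are the Laguerre polynomials \cite[Ch.~V]{Szego}. These functions form an orthogonal basis of $L^2(s^\theta ds)$, with $\int s^\theta e_n^2=c\,h_n$ and $c>0$ independent of $n$. Laguerre's differential equation gives
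\[
(m,e_n)_X=k(2n+1+\theta)\int_0^\infty s^\theta me_n\,ds,\qquad m\in X,
\]
so they also form an orthogonal basis of $X$. Integrating the generating function $\sum L_n^{(\theta)}(x)z^n=(1-z)^{-1-\theta}e^{-xz/(1-z)}$ against $e^{-x/2}$ gives $\int e_n=\ell_n/k$. The continuity of $m\mapsto\int m$ on $X$ now implies $\sum_{n\ge1}\ell_n^2/(nh_n)<\infty$.

For $m=\sum c_ne_n$ we obtain
\begin{equation}\label{diag}
Q(m)=2kc\sum_{n\ge0}(n-\nu)h_nc_n^2,\qquad\nu=\frac{1+\theta}2\Big(\frac1k-1\Big).
\end{equation}
On $X_0$ we have $c_0=-\sum_{n\ge1}\ell_nc_n$. Thus $Q\ge0$ on $X_0$ means that
\[
\nu\Big(\sum_{n\ge1}\ell_nc_n\Big)^2\le\sum_{n\ge1}(n-\nu)h_nc_n^2
\]
for all finite sequences. By the Cauchy--Schwarz inequality and its equality case, this is equivalent to $\nu\le1$ together with \eqref{secular}, that is, to $\delta\le\delta_\theta$.

If $Pg=0$, adding a multiple of $e^{-s}$ to $m$ changes neither $m'+m$ nor $\int mg$. We choose the multiple so that $c_0=0$. Then \eqref{diag} is nonnegative for $\nu=1$, which gives the constant $\bar\delta_\theta$.

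Finally, suppose that equality holds for $g$. Take the first variation in the direction $\chi-\chi'$, for which $S(\chi-\chi')=\chi$. It gives, in the sense of distributions,
\[
g'+g-\delta_\theta^2Sg=(1+\theta)g/s\quad\text{on }(0,\infty).
\]
If $g$ is periodic, so is the left side. Then $g/s$ has the same period as $g$, and $g=0$.
\end{proof}

\begin{lem}\label{lem:vector}
Let $0<\theta\le1$ and $|G|_{\theta,-1}<\infty$. Then
\[
\delta_\theta|\cS G|_{\theta,1}\le|G|_{\theta,-1},\qquad\|\cP G\|_{\theta-1}\le\tfrac12|G|_{\theta,-1}.
\]
The first inequality is strict if $G$ is periodic and nonzero, and holds with $\bar\delta_\theta$ if $\cP G=0$.
\end{lem}

\begin{proof}
Fix $j$ and let $g(r)=G_j(r/\lambda_j)$. Then $\lambda_j(\cS G)_j(s)=(Sg)(\lambda_js)$, $(\cP G)_j=Pg$ and $|g|_\theta^2=\lambda_j^{-\theta}|G_j|_\theta^2$. Lemma~\ref{lem:scalar} gives $\delta_\theta^2\lambda_j|(\cS G)_j|_\theta^2\le\lambda_j^{-1}|G_j|_\theta^2$, with the two refinements. Moreover,
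\[
(Pg)^2\le2^{-2-\theta}\Gamma(2+\theta)|g|_\theta^2\le\tfrac14|g|_\theta^2,
\]
since the middle constant is log-convex in $\theta$ and equals $1/4$ at $\theta=0,1$. Multiply the last estimate by $\lambda_j^{\theta-1}$ and sum both estimates over $j$.
\end{proof}

\begin{lem}\label{lem:const}
The supremum \eqref{kstar} is attained at some $\theta_*\in(0,1)$, and $14.3<\kappa_*<16.4$. The function $\theta\mapsto\delta_\theta$ is continuous, $\delta_1=\sqrt3/2$ and $\kappa_1=7+4\sqrt3$.
\end{lem}

\begin{proof}
For $\theta=\nu=1$, the sum in \eqref{secular} is $\sum_{j\ge1}(4j^2-1)^{-1}=1/2$. Hence $\nu_1=1$ and $\mu_1=2$. For all $\theta\ge1$ we have $\mu_\theta\le2$.

Let $\theta=3/4$ and $\nu=0.9$. The first four terms of the sum add up to less than $0.751$. The numbers $(-1)^n\ell_n$ are the partial sums of an alternating series with decreasing terms, so $|\ell_n|\le\ell_4<0.869$ for $n\ge5$. Also $\theta/(nh_n)=1/h_{n-1}-1/h_n$ and $h_4>3.57$. The remaining terms therefore add up to at most
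\[
\frac5{4.1}\cdot\frac{0.869^2}{\theta h_4}<0.345 .
\]
So \eqref{secular} holds, $\mu_{3/4}\ge71/35>2$ and $\kappa_{3/4}>14.3$. Keeping only the term $n=1$ in \eqref{secular} gives $\mu_\theta\le1+2/(2-\theta+\theta^2)\le15/7$ for all $\theta$, whence $\kappa_*<16.4$.

The norm of an operator on weighted $L^2$ spaces is log-convex along geometric means of the weights \cite{SW}. Thus $-\log\delta_\theta$ is convex, and hence continuous. For a test function $g$ with $Pg\ne0$, the function $Sg$ is a nonzero constant near infinity. Hence $\delta_\theta\to0$ as $\theta\to0$, and the supremum is attained in $(0,1)$.
\end{proof}

\section{Uniqueness and stability}\label{sec:unique}

In this section and the next, $C$ depends only on $\delta$, the weight exponents, $T$ and a positive lower bound for $\lambda_1$. The weight $s^{-1-\theta}$ is not integrable at $0$, and no regularity in time is assumed. We must therefore first show that the weighted norms are finite.

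\begin{lem}\label{lem:apriori}
Let $0<\theta\le1$ and $\delta<\bar\delta_\theta$. Let $v\in\cW$ and $p\in H_{\theta-1}$ satisfy \eqref{lin}, where $\|g(t)\|_{-1}\le\delta\|v(t)\|_1+e(t)$ and $e\in L^2(0,T)$. Then, for $0<\eps\le T$,
\[
\int_0^\infty\frac{\|\tilde v\|_1^2+\|\tilde g\|_{-1}^2}{(s+\eps)^{1+\theta}}\,ds\le C\left(\|p\|_{\theta-1}^2+\eps^{-1-\theta}\|e\|_{L^2}^2\right).
\]
\end{lem}

\begin{proof}
Let $z(s)=\tilde v(s)+se^{-sA}p$. Then $z(0)=0$ and
\[
Az-z'=\tilde g+R,\qquad R(s)=p+(2sA-I)e^{-sA}p .
\]
Since $|1+(2x-1)e^{-x}|\le3\min(1,x)$ for $x\ge0$, the substitution $x=\lambda_js$ in each coefficient gives
\[
|R|_{\theta,-1}+|se^{-sA}p|_{\theta,1}\le C\|p\|_{\theta-1}.
\]
Translate $z$ and $\tilde g+R$ to the right by $\eps$, extend them by zero on $(0,\eps)$, and call the results $z_\eps$ and $G_\eps$. By P2, $z_\eps=\cS G_\eps$ and $\cP G_\eps=0$. The number $N^2=\int_0^\infty\|\tilde v\|_1^2(s+\eps)^{-1-\theta}ds$ is finite, because $\tilde v$ is periodic. Lemma~\ref{lem:vector} gives
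\[
\bar\delta_\theta N\le\delta N+C\|p\|_{\theta-1}+C\eps^{-(1+\theta)/2}\|e\|_{L^2}.
\]
This bounds $N$, and the bound for $\tilde g$ follows from the hypothesis on $g$.
\end{proof}

\begin{thm}\label{thm:unique}
If \eqref{near} holds with $\delta\le\delta_*$, then \eqref{abs} has at most one solution with $p\in H$. In particular, this is so in all cases of {\rm P1} when $\kappa\le\kappa_*$.

More generally, let $0<\theta\le1$, $\delta\le\delta_\theta$ and $\delta<\bar\delta_\theta$. Then two solutions of \eqref{abs} whose sources differ by an element of $H_{\theta-1}$ coincide.
\end{thm}

\begin{proof}
The first statement follows from the second with $\theta=\theta_*<1$. The difference $\{p,v\}$ of two solutions satisfies \eqref{lin} with $\|g\|_{-1}\le\delta\|v\|_1$. Letting $\eps\to0$ in Lemma~\ref{lem:apriori} shows that $|\tilde g|_{\theta,-1}<\infty$. If $g\ne0$, then P3 and the strict inequality in Lemma~\ref{lem:vector} give
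\[
\delta_\theta|\tilde v|_{\theta,1}<|\tilde g|_{\theta,-1}\le\delta|\tilde v|_{\theta,1},
\]
which is impossible. Hence $g=0$, and P3 gives $v=0$ and $p=0$.
\end{proof}

\begin{thm}\label{thm:stable}
Let \eqref{near} hold with $\delta<\delta_*$. Choose $0<\theta<\vartheta\le1$ with $\delta<\min(\delta_\theta,\delta_\vartheta)$, and put $\alpha=(\vartheta-\theta)/(1+\vartheta)$. Let $\{p^{(i)},u^{(i)}\}$ solve \eqref{abs} with data $f^{(i)},\varphi^{(i)}$, $i=1,2$. Suppose that $0<\eta\le M$ and
\[
\|p^{(1)}-p^{(2)}\|_0\le M,\qquad\|\varphi^{(1)}-\varphi^{(2)}\|_0+\|f^{(1)}-f^{(2)}\|_{L^2(0,T;H_{-1})}\le\eta .
\]
Then
\[
\|p^{(1)}-p^{(2)}\|_{-1}+\|u^{(1)}-u^{(2)}\|_{L^2(0,T;H_1)}\le CM^{1-\alpha}\eta^\alpha .
\]
\end{thm}

\begin{proof}
The exponents exist by Lemma~\ref{lem:const}. Denote the differences by $p,u,\varphi$. The function $\psi(t)=\frac tTe^{-(T-t)A}\varphi$ has norm at most $C\eta$ in $\cW$. Thus $v=u-\psi$ satisfies \eqref{lin} with $\|g\|_{-1}\le\delta\|v\|_1+e$ and $\|e\|_{L^2}\le C\eta$.

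Set $\eps=T(\eta/M)^{2/(1+\vartheta)}$, $G_1=\tilde g\,1_{s<\eps}$ and $G_2=\tilde g-G_1$. Lemma~\ref{lem:apriori} with the exponent $\vartheta$ gives
\[
\int_0^\eps\|G_1\|_{-1}^2ds\le C\eps^{1+\vartheta}M^2,\qquad|G_2|_{\vartheta,-1}\le CM .
\]
Consider $q=\cP G_1=p-\cP G_2$. The first expression gives
\[
\|q\|_{-3}\le\int_0^\eps\|G_1\|_{-1}\,ds\le C\eps^{1+\vartheta/2}M .
\]
The second, with Lemma~\ref{lem:vector}, gives $\|q\|_{\vartheta-1}\le CM$. By H\"older's inequality,
\[
\|q\|_{-1}\le\|q\|_{-3}^{\vartheta/(2+\vartheta)}\|q\|_{\vartheta-1}^{2/(2+\vartheta)}\le C\eps^{\vartheta/2}M .
\]
For $s>\eps$, P3 gives $\tilde v=\cS G_2+A^{-1}q$. By Lemma~\ref{lem:vector}, the finite number $N=|\tilde v\,1_{s>\eps}|_{\theta,1}$ satisfies
\[
N\le\frac\delta{\delta_\theta}N+C\eps^{-(1+\theta)/2}\eta+C\eps^{-\theta/2}\|q\|_{-1}.
\]
Hence $N\le C\eps^{(\vartheta-\theta)/2}M\le CM^{1-\alpha}\eta^\alpha$. The interval $(\eps,\infty)$ contains the period $(T,2T)$, so $\|v\|_{L^2(0,T;H_1)}\le CN$. Finally, $Tp=\int_0^T(Av-g)\,dt$ gives the bound for $p$.
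\end{proof}

\section{An iteration of autonomous problems}\label{sec:iter}

Let $\varphi\in H_1$. The following method uses only evaluations of $\cA$ and functions of the fixed operator $A$.

\smallskip
{\bf Step 1.} Start from $u^0(t)=\min(1,2t/T)\varphi$.

{\bf Step 2.} Given $u^n$, put $f^n=f+Au^n-\cA(\cdot,u^n)$. Solve \eqref{nonlocal} with right side $f^n$, as an initial value problem with
\[
v(0)=(I-e^{-TA})^{-1}\Big(\int_0^Te^{-(T-t)A}f^n(t)\,dt-\varphi\Big).
\]

{\bf Step 3.} Put $p^{n+1}=-Av(0)$ and $u^{n+1}=v-v(0)$, and return to Step 2.

\subsection{Analysis}

\begin{thm}\label{thm:iter}
Let $0<\theta\le1$ and let \eqref{near} hold with $\delta<\delta_\theta$. Suppose that for some $\bar p\in H_{-1}$
\begin{equation}\label{data}
E^2:=\|\varphi\|_1^2+\int_0^T\frac{\|f(t)+\bar p-\cA(t,\varphi)\|_{-1}^2}{(T-t)^{1+\theta}}\,dt<\infty .
\end{equation}
Then \eqref{abs} has exactly one solution with $p-\bar p\in H_{\theta-1}$. It satisfies
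\[
\|p-\bar p\|_{\theta-1}+|\tilde u-\tilde u^0|_{\theta,1}\le CE,
\]
and for $n\ge1$
\[
\max\left\{|\tilde u^n-\tilde u|_{\theta,1},\ 2\|p^n-p\|_{\theta-1}\right\}\le\Big(\frac\delta{\delta_\theta}\Big)^n|\tilde u^0-\tilde u|_{\theta,1}.
\]
\end{thm}

\begin{proof}
Put $g(w)=f+\bar p-\dot u^0+Aw-\cA(\cdot,u^0+w)$ and $w^n=u^n-u^0$. Steps 2 and 3 say that $\{p^{n+1}-\bar p,\,w^{n+1}\}$ solves \eqref{lin}, coefficient by coefficient, with $g=g(w^n)$.

The function $g(0)$ differs from $f+\bar p-\cA(\cdot,\varphi)$ only for $t\le T/2$, and there by at most $C\|\varphi\|_1$ in $H_{-1}$. Since $\sum_{i\ge0}(s+iT)^{-1-\theta}\le Cs^{-1-\theta}$ on $(0,T)$, we get $|\widetilde{g(0)}|_{\theta,-1}\le CE$. By \eqref{near}, $\|g(w)-g(z)\|_{-1}\le\delta\|w-z\|_1$ at almost every time.

By Lemma~\ref{lem:vector}, the map $\tilde w\mapsto\cS\widetilde{g(w)}$ is therefore a contraction, with factor $\delta/\delta_\theta$, on the Hilbert space of $T$-periodic functions with finite norm $|\cdot|_{\theta,1}$. Let $\tilde w$ be its fixed point. By P3, $u=u^0+w$ and $p=\bar p+\cP\widetilde{g(w)}$ solve \eqref{abs}. The estimates follow from the contraction property, the bound for $\cP$ and $\delta_\theta<1$. Uniqueness is Theorem~\ref{thm:unique}.
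\end{proof}

\begin{rmk}
Condition \eqref{data} holds with $\bar p=\cA(T,\varphi)-f(T)$ if the function $t\mapsto f(t)-\cA(t,\varphi)\in H_{-1}$ is H\"older continuous of order greater than $\theta/2$ at the single point $T$. Order $1/2$ thus suffices for all $\kappa<\kappa_*$. If $\kappa<7+4\sqrt3$, the order exceeds $1/2$ and $\bar p\in H$, we may take $\theta=1$. Then $p\in H$ and $\|p\|_0\le\|\bar p\|_0+CE$. For linear $\cA$ this is Lipschitz stability.
\end{rmk}

\begin{rmk}
Step 2 is the problem to which the Arnoldi methods of \cite{AA} are addressed. Theorem~\ref{thm:iter} assumes that it is solved exactly. By P1(d), the theorem applies after spatial discretization, with the same contraction factor for all meshes, dimensions and final times.
\end{rmk}

\section{Non-uniqueness above the threshold}\label{sec:counter}

\begin{thm}\label{thm:counter}
For every $\kappa>\kappa_*$ there is $d_0$ with the following property. Let $d\ge d_0$, $K=(0,1)^d$ and $T>0$. There are symmetric positive definite matrices $a_0\in C^\infty(\overline K)$ and $a\in C^\infty([0,T]\times\overline K)$ satisfying \eqref{contrast}, such that \eqref{pde} with $f=0$ and $\varphi=0$ has a solution with $0\ne p\in C^\infty(\overline K)$. For $\kappa=25$ one can take $d_0=2$.
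\end{thm}

We first construct a system of ordinary differential equations, and then realize it in a scalar heat equation.

\subsection{Finite dimensional examples}

A \emph{$\delta$-path} in $\R^n$ is a bounded Lipschitz function $w:[0,\infty)\to\R^n$ that vanishes exactly at $s=0$ and satisfies
\begin{equation}\label{path}
w-\Lambda^{-1}w'=\xi+g,\qquad\operatorname*{ess\,sup}_{s>0}\frac{|g(s)|}{|w(s)|}<\delta .
\end{equation}
Here $\Lambda$ is a positive diagonal matrix, $\xi\in\R^n$, and $g$ has compact support in $(0,\infty)$. We now write $\lambda_j$ for the entries of $\Lambda$. By P2, $w=\xi$ for large $s$, so $\xi\ne0$.

\begin{lem}\label{lem:path}
For every $\delta>\delta_*$ there is a $\delta$-path in some $\R^n$.
\end{lem}

\begin{proof}
Fix $\delta_*<\delta'<\delta$ and let $\omega(s)=s^2/(1+s^2)$. For $g\in C_c^\infty(0,\infty)$ and $\lambda>0$ put
\[
F_{g,\lambda}(s)=\frac{\delta'^2(Sg)(\lambda s)^2-g(\lambda s)^2}{\omega(s)} .
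\]
We have $Sg=(1-e^s)Pg$ near $0$ and $Sg=Pg$ near $\infty$. So $F_{g,\lambda}$ is continuous on the compact interval $[0,\infty]$. Its values at the endpoints are nonnegative, and positive if $Pg\ne0$. The finite sums of these functions form a convex cone $\mathcal C$. If some sum $\sum_{j\le n}F_{g_j,\lambda_j}$ is strictly positive, then $w_j(s)=(Sg_j)(\lambda_js)$ defines a $\delta$-path.

Suppose that no element of $\mathcal C$ is strictly positive on $[0,\infty]$. By the Hahn--Banach theorem, there is a probability measure $\sigma$ on $[0,\infty]$ with $\int F\,d\sigma\le0$ for all $F\in\mathcal C$. The set $\mathcal M$ of such measures is convex and weak-$*$ compact. The operators
\[
(D_rF)(s)=F(e^rs)\,\omega(e^rs)/\omega(s),\qquad r\in\R,
\]
form a strongly continuous positive group on $C[0,\infty]$ that preserves $\mathcal C$. We use the fixed point argument of Krein--Rutman theory \cite{KR}. The map $\sigma\mapsto D_1^*\sigma/\int D_11\,d\sigma$ sends $\mathcal M$ continuously into itself. By the Schauder--Tychonoff theorem, $D_1^*\sigma=e^\theta\sigma$ for some $\sigma\in\mathcal M$ and $\theta\in\R$. The average
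\[
\bar\sigma=\int_0^1e^{-\theta r}D_r^*\sigma\,dr
\]
is a nonzero finite positive measure. It is nonpositive on $\mathcal C$ and satisfies $D_r^*\bar\sigma=e^{\theta r}\bar\sigma$ for all $r$. Hence $s^\theta\omega^{-1}d\bar\sigma$ is invariant under dilations of $(0,\infty)$, and
\[
d\bar\sigma=c\,\omega(s)s^{-1-\theta}ds\quad\text{on }(0,\infty)
\]
for some $c\ge0$.

If $c=0$, the measure is carried by the endpoints, and any $g$ with $Pg\ne0$ gives a contradiction. So $c>0$, and finiteness of $\bar\sigma$ forces $0<\theta<2$. Dropping the nonnegative endpoint contributions from $\int F_{g,1}\,d\bar\sigma\le0$, we get $\delta'|Sg|_\theta\le|g|_\theta$ for all test functions $g$. By density and Lemma~\ref{lem:scalar}, $\delta'\le\delta_\theta\le\delta_*$, a contradiction.
\end{proof}

\begin{lem}\label{lem:plane}
There is a $\frac{12}{13}$-path in $\R^2$.
\end{lem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and take $\Lambda=I$, $\xi=1$. We describe $Y(t)=w(-t)$, for which $g=\dot Y-(1-Y)$. Initially $Y$ rests at $1$. It then moves along the real axis to $12$ with speed $1/20$, so that $|g|/|Y|\le11.05/12<12/13$. Next it goes from $12$ to $-1/2$ along the arc
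\[
Y=1+\varrho(\phi)e^{i\phi},\qquad\varrho=\tfrac12\big(3+19\cos(\phi/2)\big),\qquad0\le\phi\le\pi .
\]
On this arc, $1-Y$ has tangential component $-\varrho\varrho'/(\varrho^2+\varrho'^2)^{1/2}\ge0$, and its normal component has modulus $\varrho^2/(\varrho^2+\varrho'^2)^{1/2}$. We take as speed the tangential component plus a small positive constant. The bound in \eqref{path} then holds provided that
\[
Z:=16\left(144|Y|^2(\varrho^2+\varrho'^2)-169\varrho^4\right)>0\quad\text{on }[0,\pi].
\]
With $y=\cos(\phi/2)\in[0,1]$,
\begin{align*}
Z&=36(1+38y+385y^2+152y^3)(397+456y+1083y^2)-169(3+19y)^4\\
&=603+212724y+2870730y^2-3935964y^3-4518637y^4+5926176y^5\\
&\ge603+10^6y^2(3.08-3.94y-4.52y^2+5.92y^3).
\end{align*}
The last cubic is at least $5.92(y-0.79)^2(y+0.8)+0.12-0.16y+0.09y^2$, which is positive. Finally, $Y$ follows $\dot Y=1-Y$ from $-1/2$. It reaches $0$ in finite time, and we call that time $t=0$.
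\end{proof}

\begin{lem}\label{lem:ode}
Suppose that there is a $\delta$-path in $\R^n$, with matrix $\Lambda$. For all large $T$ there are $\xi\ne0$ and a smooth symmetric matrix $b(t)$, equal to $I$ near $t=T$ and with $\max_t\|b(t)-I\|<\delta$, such that the following problem has a solution:
\begin{equation}\label{ode}
\dot Y+\Lambda b(t)Y=\Lambda\xi,\qquad Y(0)=Y(T)=0 .
\end{equation}
\end{lem}

\begin{proof}
Let $J\subset(0,\infty)$ be a compact interval containing the support of $g$ in its interior. Mollify $g$, and redefine $w$ and $\xi$ by P2. The changes in $w$ and $\xi$ are uniformly small, and $|w|$ is continuous and positive on $J$. We may therefore assume that $g$ is smooth and supported in the interior of $J$, that $|g|<\delta|w|$ on $J$, and that $\xi\ne0$. For $T>\max J$ put
\[
\xi_T=(I-e^{-T\Lambda})^{-1}\xi,\qquad w_T(s)=w(s)+(e^{-T\Lambda}-e^{(s-T)\Lambda})\xi_T .
\]
Then $w_T(0)=w_T(T)=0$ and $w_T-\Lambda^{-1}w_T'=\xi_T+g$. For large $T$ we still have $|g|<\delta|w_T|$ on $J$. For vectors $g$ and $w\ne0$, the symmetric matrix
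\begin{equation}\label{B}
B(g,w)=|w|^{-2}\big(g\otimes w+w\otimes g-(g\cdot w)I\big)
\end{equation}
maps $w$ to $g$ and has norm $|g|/|w|$. Define $b(T-s)=I-B(g(s),w_T(s))$ for $s\in J$, and $b=I$ otherwise. Then $Y(t)=w_T(T-t)$ solves \eqref{ode} with $\xi_T$ in place of $\xi$.
\end{proof}

\subsection{Realization in a heat equation}

For a Gaussian weight on $\R^d$, the heat equation with conductivity $b(t)$ preserves linear functions and reduces on them to \eqref{ode}. We show that the resulting non-uniqueness survives on a large cube with Dirichlet conditions, after a small correction of $b$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\delta=\frac{\kappa-1}{\kappa+1}$, which is $12/13$ for $\kappa=25$. Let $d_0$ be the dimension of the path given by Lemma~\ref{lem:path} or Lemma~\ref{lem:plane}. Adding zero components, we obtain a solution of \eqref{ode} in $\R^d$ for any $d\ge d_0$. It suffices to treat one value of $T$, since rescaling time multiplies $a$, $a_0$ and $p$ by a constant. Choose $\tau>0$ with $b=I$ on $[T-2\tau,T]$. There $Y(t)=(I-e^{(T-t)\Lambda})\xi$, which is nonzero for $t<T$.

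\smallskip
{\bf Step 1. The setting.} Let $d\gamma=e^{-y\cdot\Lambda y/2}dy$. Let $\cH$ and $\cV$ consist of the odd functions, $v(-y)=-v(y)$, in $L^2(\gamma)$ and $H^1(\gamma)$. By the Hermite expansion, $\cV$ is a Hilbert space for $(v,w)_\cV=\int\nabla v\cdot\nabla w\,d\gamma$ and is compactly embedded in $\cH$. Let $\cH_R$ and $\cV_R$ consist of the odd functions in $L^2$ and $H_0^1$ of $(-R,R)^d$, extended by zero. Let $L_R$ be the self-adjoint operator on $\cH_R$ defined by the form $(\cdot,\cdot)_\cV$ on $\cV_R$. Let $\Pi_R$ be the orthogonal projection of $\cV$ onto $\cV_R$. The value $R=\infty$ refers to $\cH$ and $\cV$ themselves. Since odd test functions are dense in $\cV$, we have $\Pi_R\to I$ strongly.

Let $\mathcal B$ be the space of smooth symmetric matrix fields $\beta(t,y)$ that are even in $y$ and compactly supported in $(T-2\tau,T-\tau)\times\R^d$. Call $\beta$ admissible if $\sup\|\beta\|\le\delta-\max\|b-I\|$. For admissible $\beta$ and $q\in\cV$, let $U\in L^2(0,T;\cV_R)$ be the weak solution of
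\begin{equation}\label{gauss}
\frac d{dt}(U,\phi)_\cH+\int(b+\beta)\nabla U\cdot\nabla\phi\,d\gamma=(q,\phi)_\cV\quad(\phi\in\cV_R),\qquad U(0)=0 .
\end{equation}
As $b+\beta=I$ after the time $T-\tau$,
\[
U(T)=\Pi_Rq+N_R(\beta)q,\qquad N_R(\beta)q:=e^{-\tau L_R}\big(U(T-\tau)-\Pi_Rq\big).
\]
Put $\Phi_R(\beta,q)=q+N_R(\beta)q$. If $\Phi_R(\beta,q)=0$, then $q\in\cV_R$, and hence $U(T)=0$. For $R=\infty$, $\beta=0$ and $q_0(y)=\xi\cdot y$, integration by parts and \eqref{ode} show that $U=Y(t)\cdot y$. Thus $\Phi_\infty(0,q_0)=0$.

\smallskip
{\bf Step 2. Convergence as $R\to\infty$.} The operator $L_\infty^{-1}:\cH\to\cV$ is compact, so $G_R=\Pi_RL_\infty^{-1}$ converges to it in norm. On $\cH$, the operator $G_R$ is the extension of $L_R^{-1}$ by zero on $\cH_R^\perp$. The corresponding extension of $e^{-\tau L_R}$ is $G_R\chi(G_R)$, where $\chi(x)=x^{-1}e^{-\tau/x}$ is continuous on $[0,\infty)$. Hence the operators $e^{-\tau L_R}:\cH\to\cV$ are compact and converge in norm to $e^{-\tau L_\infty}$. Together with the energy estimate, compactness shows that each map $(\beta,q)\mapsto N_R(\beta)q\in\cV$ is continuous and compact.

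Let $R_i\to\infty$, the value $\infty$ being allowed. Let admissible $\beta_i$ converge uniformly to $\beta\in\mathcal B$, and let $q_i\rightharpoonup q$ in $\cV$. The solutions $U_i$ are bounded in $L^2(0,T;\cV)\cap C([0,T];\cH)$. Pass to the limit in \eqref{gauss}, integrated over $(0,T-\tau)$ against smooth odd test functions compactly supported in $y$. Uniqueness for the limit problem gives $U_i(T-\tau)\rightharpoonup U(T-\tau)$ in $\cH$. Also $\Pi_{R_i}q_i\rightharpoonup q$. Therefore $N_{R_i}(\beta_i)q_i\to N_\infty(\beta)q$ strongly in $\cV$. By a subsequence argument, $\Phi_R\to\Phi_\infty$ uniformly for $q$ in a bounded set and admissible $\beta$ in a fixed finite dimensional space.

\smallskip
{\bf Step 3. The linearization is onto.} The parabolic operator in \eqref{gauss} is invertible and depends affinely on $\beta$. So $\Phi_\infty$ is Fr\'echet differentiable at $(0,q_0)$, with the supremum norm on $\mathcal B$. Its derivative in $q$ is the Fredholm operator $\mathcal F=I+N_\infty(0)$. By Duhamel's formula, its derivative $\mathcal D$ in $\beta$ satisfies
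\[
(\mathcal D\beta,\psi)_\cV=-\int_{T-2\tau}^{T-\tau}\!\int\beta(t,y)Y(t)\cdot\nabla\big(L_\infty e^{-(T-t)L_\infty}\psi\big)\,d\gamma\,dt .
\]
Suppose that this vanishes for all $\beta\in\mathcal B$. Since $Y\ne0$, formula \eqref{B} shows that $\beta Y$ can be any even test vector field. The gradient in the integral is even, so it vanishes. The odd function $L_\infty e^{-(T-t)L_\infty}\psi$ is then zero, and so is $\psi$. Thus $\mathcal D$ has dense range.

The range of $\mathcal F$ is closed and has finite codimension. We can therefore choose a finite dimensional space $\mathcal B_0\subset\mathcal B$ that $\mathcal D$ maps bijectively onto a complement of this range. Then
\[
\mathcal L(\beta,z)=\mathcal D\beta+\mathcal Fz
\]
is an isomorphism from $\mathcal B_0\times(\ker\mathcal F)^\perp$ onto $\cV$.

\smallskip
{\bf Step 4. A zero for finite $R$.} On this product space define
\begin{align*}
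\mathcal T_R(\beta,z)&=(\beta,z)-\mathcal L^{-1}\Phi_R(\beta,q_0+z)\\
&=\mathcal L^{-1}\big(\mathcal D\beta+N_\infty(0)z-q_0-N_R(\beta)(q_0+z)\big).
\end{align*}
The second line shows that $\mathcal T_R$ is continuous and compact. The map $\mathcal T_\infty$ and its derivative vanish at the origin. So it sends a small closed ball, on which $\beta$ is admissible, into the ball of half the radius. By Step 2, $\mathcal T_R$ sends the ball into itself for large finite $R$. Schauder's theorem gives $(\beta,z)$ with $\Phi_R(\beta,q)=0$, where $q=q_0+z$. We have $q\ne0$, since $q_0\in\ker\mathcal F$ is orthogonal to $z$.

The source in \eqref{gauss} is now $p=L_Rq\ne0$, and $U(0)=U(T)=0$. Since $q$ is in the range of $e^{-\tau L_R}$, its coefficients in the Dirichlet eigenbasis of the cube decay exponentially in the eigenvalue. This basis consists of products of eigenfunctions of regular Sturm--Liouville problems, whose derivatives grow polynomially in the eigenvalue. Hence $p$ is smooth on $[-R,R]^d$. The equation, with right side $\int p\phi\,d\gamma$, also holds for even $\phi\in H_0^1$, because every term then vanishes by parity.

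\smallskip
{\bf Step 5. Removing the weight.} Put
\[
x_j=\int_{-R}^{y_j}e^{-\lambda_jr^2/2}dr\Big/\int_{-R}^Re^{-\lambda_jr^2/2}dr,\qquad\Theta=\operatorname{diag}(dx_j/dy_j).
\]
This is a diffeomorphism of $[-R,R]^d$ onto $\overline K$. It turns $d\gamma$ into a constant multiple of $dx$, and $\nabla_y=\Theta\nabla_x$. So $\{p,U\}$ solves \eqref{pde} with $f=0$, $\varphi=0$ and $a=\Theta(b+\beta)\Theta$. Finally, $(1-\delta)\Theta^2\le a\le(1+\delta)\Theta^2$, which is \eqref{contrast} with $a_0=(1-\delta)\Theta^2$.
\end{proof}

\begin{rmk}
Let $\kappa(d)$ be the supremum of the $\kappa$ for which \eqref{contrast} guarantees uniqueness of $L^2$ sources on $(0,1)^d$. Theorems~\ref{thm:unique} and \ref{thm:counter} give
\[
\kappa_*\le\kappa(d)\le25\quad(d\ge2),\qquad\lim_{d\to\infty}\kappa(d)=\kappa_* .
\]
We do not determine $\kappa(d)$ for fixed $d$, and we give no upper bound for $d=1$. The examples have anisotropic $a$ and nonconstant $a_0$. The threshold may be larger for scalar conductivities or for constant $a_0$.
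\end{rmk}

\section{Numerical values}\label{sec:num}

The table shows approximate values obtained by solving \eqref{secular} numerically. The proofs use only the bounds of Lemma~\ref{lem:const}.
\[
\begin{array}{c|cccc}
\theta&0.70&0.75&0.80&1\\\hline
\nu_\theta&0.8986&0.9311&0.9569&1\\
\delta_\theta&0.8739&0.8748&0.8747&0.8660\\
\kappa_\theta&14.86&14.98&14.96&13.93
\end{array}
\]
The maximum lies near $\theta=0.77$, where $\kappa_*\approx14.98$. For $\theta=1$, the contraction factor in Theorem~\ref{thm:iter} is $\frac2{\sqrt3}\frac{\kappa-1}{\kappa+1}$. It is below $0.39$ for a conductivity that changes by a factor of two, and below $0.77$ for a factor of five.

\end{document}
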